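# The Error Floor of Stochastic Gradient Quantization When the Range Bits Can Flip

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated machine learning (FL) benefits from unbiased quantizers whose variance shrinks with the gradient. If bit errors can reach the bits that describe the gradient's range, the variance acquires a floor. We determine the smallest floor for stateless links without shared randomness that send a bounded gradient in $b$ bits, each flipped independently with probability $\epsilon\in(0,1/2)$. For every fixed relative variance $\omega>0$ and dimension $o(\sqrt b)$, it equals $\exp(-\mu b+\Lambda(\omega)\sqrt{bV}+o(\sqrt b))$. Here $\mu$ and $V$ are the mean and variance of the per-bit log-likelihood ratio, and $\Lambda(\omega)$ is defined by a Brownian barrier problem. The exponent $\mu$ is more than four times what any uniform mean-squared-error guarantee allows. The constant $\Lambda(\omega)$ strictly exceeds the Gaussian quantile given by binary hypothesis testing. When the bit error rate (BER) is random, known to the server, and has a continuous, strictly increasing distribution function, we show that BER thresholding is exponent-optimal and we identify the threshold.**

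***Index Terms*—Federated machine learning, stochastic quantization, bit error rate, participation control, second-order asymptotics.**

## I. Introduction

Gradient quantizers for federated machine learning (FL) are commonly required to be unbiased, with variance at most $\omega\|\boldsymbol g\|^2$ at the gradient $\boldsymbol g$ [2], [3]. The quantization noise then decays together with the gradient. This property is obtained by transmitting a scale, such as a norm or a floating-point exponent, which is usually assumed to arrive intact.

Kandelusy, Brinton and Kim [1] study an FL network in which it need not. Their code-word contains the end points of the quantization range, and communication errors act on all of its bits. Erroneous updates are aggregated whenever the bit error rate (BER) is below a threshold. Their analysis concerns one number format and leaves the threshold as a parameter. In this model a few flips can turn a tiny gradient into a large one, so the variance cannot vanish with the gradient. We ask: *over all number formats, codes and decoders, how small can the remaining variance be, and which BER threshold minimizes it?*

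Several related works treat absolute accuracy. The influence of the numerical range on the BER tolerance of FL was studied in [4], and polar codes protect the bits of a fixed-range quantizer in [5]. For a bounded scalar sent in $b$ bits at BER $\epsilon$, Merhav [6, Thm. 1] proved that the mean squared error cannot decay with an exponent larger than

$$E_{\rm ex}=-\tfrac14\ln\big(4\epsilon(1-\epsilon)\big). \tag{1}$$

The larger exponent $\mu=(1-2\epsilon)\ln\frac{1-\epsilon}{\epsilon}$ is known from testing between two words [7] and from variable-length coding with feedback [8]. Unequal protection of messages was studied in [9]. The noise robustness of unary codes underlies the robust Gray codes of [10], and the posit format stores part of its exponent in unary [11].

To our knowledge, the optimal floor under a relative variance constraint has not been investigated. It requires the server to keep all scales apart simultaneously, without feedback. For stateless links with independent bit flips and no shared randomness, our contributions are as follows:

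- **Optimal floor:** We find the first- and second-order terms of its logarithm as $b\to\infty$, for fixed $\omega>0$ and dimension $o(\sqrt b)$. The converse holds in every dimension and also covers biased, contractive schemes.
- **Participation control:** For a random BER with a continuous, strictly increasing distribution function and dimension $o(b)$, thresholding is exponent-optimal. The limiting threshold is the $1/(1+\omega)$-quantile of the BER.
- **Convergence analysis:** We carry the floor into the standard FedAvg bound for smooth losses with bounded gradients.

## II. System Model

### A. Federated Machine Learning

$N$ clients minimize $F=\frac1N\sum_{n=1}^N F_n$ over $\mathbb R^Z$. In round $t$, client $n$ transmits $\boldsymbol g_n^t=\nabla F_n(\bar{\boldsymbol w}^{t-1})$. The server forms estimates $\hat{\boldsymbol g}_n^t$ and broadcasts

$$\bar{\boldsymbol w}^t=\bar{\boldsymbol w}^{t-1}-\frac{\eta}{N}\sum_{n=1}^N\hat{\boldsymbol g}_n^t \tag{2}$$

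over a perfect downlink. Gradients are normalized to lie in the Euclidean unit ball.

### B. Quantized transmission under bit errors

A *link* consists of a randomized encoder $\boldsymbol g\mapsto c\in\{0,1\}^b$ and a decoder $f:\{0,1\}^b\to\mathbb R^Z$. The server receives $y=c\oplus\chi$ and outputs $\hat{\boldsymbol g}=f(y)$. As in [1], a cluster of distributed nodes is summarized by its BER. We take the entries of $\chi$ to be independent Bernoulli$(\epsilon)$ variables with $0<\epsilon<1/2$.

The two ends share no randomness and keep no state between rounds. In particular, adapting the range through the downlink is outside our model. Randomized decoders give no advantage, since their output can be replaced by its conditional mean.

An *$(\omega,\sigma^2)$-link* satisfies, for all $\|\boldsymbol g\|\le1$,

$$\mathbb E\,\hat{\boldsymbol g}=\boldsymbol g,\qquad \mathbb E\|\hat{\boldsymbol g}-\boldsymbol g\|^2\le\omega\|\boldsymbol g\|^2+\sigma^2. \tag{3}$$

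The *floor* $\sigma_b^2$ is the infimum of $\sigma^2$ over such links. No link has $\sigma=0$, because every $y$ has positive probability and $\boldsymbol g=\boldsymbol 0$ would force $f\equiv\boldsymbol 0$.

Throughout, $\omega>0$ is fixed and $p=1/(1+\omega)$. A possibly biased link is *contractive* if, for all $\|\boldsymbol g\|\le1$,

$$\mathbb E\|\hat{\boldsymbol g}-\boldsymbol g\|^2\le(1-p)\|\boldsymbol g\|^2+\sigma^2. \tag{4}$$

Multiplying the decoder by $p$ turns (3) into (4), since $p^2\omega+(1-p)^2=1-p$. Our constructions satisfy (3), and our converses use only (4).

### C. Participation control

Under fading, $\epsilon$ is random, independent of $\boldsymbol g$, constant over a word, and known to the server. The expectations in (3) and (4) then include $\epsilon$. We consider the following version of the threshold rule of [1].

**Algorithm 1: Participation control**

1. Choose $\epsilon_{th}<1/2$ with $q=\Pr(\epsilon\le\epsilon_{th})>p$. Use a link designed for BER $\epsilon_{th}$ and relative variance $q/p-1$.
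2. If $\epsilon>\epsilon_{th}$, do not trigger the cluster, and set $\hat{\boldsymbol g}=\boldsymbol 0$.
3. Otherwise flip each received bit with probability $(\epsilon_{th}-\epsilon)/(1-2\epsilon)$, decode, and divide by $q$.

## III. Error Floor and Convergence Analysis

### A. Preliminaries

*1) BER effect:* Let $\theta=\ln\frac{1-\epsilon}{\epsilon}$. The variables $\xi_i=\theta(1-2\chi_i)$ have mean and variance

$$\mu=\mu(\epsilon)=(1-2\epsilon)\theta,\qquad V=4\epsilon(1-\epsilon)\theta^2.$$

We identify words with their supports and write $P_c$ for the output law of the word $c$. When $c$ is sent,

$$\ln\frac{P_c(y)}{P_{c'}(y)}=\sum_{i\in c\triangle c'}\xi_i . \tag{5}$$

*2) A barrier problem:* Let $\Phi$ be the standard normal distribution function, $z=\Phi^{-1}(p)$, and $W$ a standard Brownian motion. Define

$$\Psi(\kappa,\ell)=\Pr\Big(W_1\le\ell,\ \max_{0\le u\le1}\big(W_u+z\sqrt{1-u}\,\big)\le\kappa\Big),$$

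$$\Lambda(\omega)=\min\Big\{\frac{\kappa+\ell}{2}:\ \Psi(\kappa,\ell)\ge p\Big\}. \tag{6}$$

**Lemma 1:** The minimum in (6) is attained, and every minimizer satisfies $z<\ell\le\kappa$. In particular, $\Lambda(\omega)>z$. At a minimizer, $\Psi(\kappa+\gamma,\ell+\gamma)>p$ for every $\gamma>0$.

*Proof:* Since $\Psi$ is a bivariate distribution function, the feasible set is nonempty and closed. Taking $u=0$ shows that $\kappa\ge z$ on this set. The event $\{W_1\le\ell,\ W_{1/2}>\kappa-z/\sqrt2\}$ has positive probability, so $\Psi(\kappa,\ell)<\Phi(\ell)$, and feasibility forces $\ell>z$. Hence the minimum is attained. Replacing $\ell$ by $\min(\ell,\kappa)$ leaves $\Psi$ unchanged, so minimizers have $\ell\le\kappa$.

Finally, all paths uniformly close to $u\mapsto z(1-u)+(\ell+\gamma/2)u-z\sqrt{1-u}$ are counted by $\Psi(\kappa+\gamma,\ell+\gamma)$ but not by $\Psi(\kappa,\ell)$. They form a set of positive Wiener measure. ∎

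### B. The optimal floor

**Theorem 1:** Fix $\epsilon\in(0,1/2)$ and $\omega>0$, and consider the links of Section II-B as $b\to\infty$. If $Z=o(\sqrt b)$, then

$$\ln\frac1{\sigma_b^2}=\mu b-\Lambda(\omega)\sqrt{bV}+o(\sqrt b). \tag{7}$$

If only $Z=o(b)$, then $\ln(1/\sigma_b^2)=\mu b+o(b)$. The inequality "$\le$" in (7) holds for every $Z$. All three statements also hold for contractive links.

The construction puts the quantized gradient in a short header. All remaining bits certify that the gradient is as large as the header claims. Only upward errors are expensive, so the certificate can be one-sided.

An *$(m,A,\tau,p')$-ladder* is a family of words $c(a)\in\{0,1\}^m$, $a\in[0,A]$, such that for every $a$ the set

$$\mathcal T(a)=\Big\{y:\ \ln\frac{P_{c(a)}(y)}{P_{c(a')}(y)}\ge a-a'-\tau\ \text{ for all }a'\in[0,a]\Big\} \tag{8}$$

satisfies $P_{c(a)}(\mathcal T(a))\ge p'$. Level $a$ represents the squared magnitude $e^{a-A}$.

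**Lemma 2:** There is $\beta=\beta(\epsilon)>0$ with the following property. Fix $p'>p$, and take a sequence of $(m,A,\tau,p')$-ladders with $A\ge1$ and $Z+\ln A=o(\tau)$. Eventually along the sequence, there is an $(\omega,(1+\omega)e^{-A})$-link with $m+\lceil2\tau/\beta\rceil$ bits.

*Proof:* See Appendix A.

**Lemma 3:** For every $\delta>0$ there is $p'>p$ such that, for all large $m$, there exists an $(m,\ \mu m-\Lambda(\omega)\sqrt{mV},\ \delta\sqrt{mV},\ p')$-ladder.

*Proof:* See Appendix B.

**Lemma 4:** Let $\lambda\in\mathbb R$. Suppose that along a sequence $b\to\infty$ there are contractive links, of any dimensions, with $\ln(1/\sigma^2)\ge\mu b-\lambda\sqrt{bV}-o(\sqrt b)$. Then $\lambda\ge\Lambda(\omega)$.

*Proof:* See Appendix C.

*Proof of Theorem 1:* Lemma 4 gives all the upper bounds. For the lower bounds, apply Lemmas 2 and 3 with $m=b-\lceil2\tau/\beta\rceil$, noting that a ladder remains a ladder when $\tau$ increases.

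If $Z=o(\sqrt b)$, take $\tau=\delta\sqrt{bV}$. This gives

$$\ln(1/\sigma_b^2)\ge\mu b-\big(\Lambda(\omega)+2\mu\delta/\beta\big)\sqrt{bV}-O(1),$$

and $\delta>0$ is arbitrary. If $Z=o(b)$, take $\delta=1$ and $\tau=\sqrt{b(Z+\sqrt b)}=o(b)$. ∎

### C. The optimal participation threshold

**Theorem 2:** Let the BER be random as in Section II-C, with a distribution function that increases continuously and strictly from $0$ to $1$ on $[0,1/2]$. Fix $\omega>0$, let $Z=o(b)$, and define $\epsilon^*$ by $\Pr(\epsilon\le\epsilon^*)=1/(1+\omega)$. Then

$$\lim_{b\to\infty}\frac1b\ln\frac1{\sigma_b^2}=\mu(\epsilon^*).$$

Algorithm 1 approaches this exponent as $\epsilon_{th}\downarrow\epsilon^*$. The exponent is unchanged if the client also knows $\epsilon$.

*Proof:* In step 3 of Algorithm 1, the overall BER is exactly $\epsilon_{th}$. The output is therefore unbiased. If the inner link has floor $\sigma'^2$, then

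$$\mathbb E\|\hat{\boldsymbol g}\|^2\le\frac{(q/p)\|\boldsymbol g\|^2+\sigma'^2}{q}=(1+\omega)\|\boldsymbol g\|^2+\frac{\sigma'^2}{q}.$$

Theorem 1 gives the exponent $\mu(\epsilon_{th})$, which tends to $\mu(\epsilon^*)$.

Conversely, suppose (4) holds with $\sigma^2\le e^{-bE}$ for infinitely many $b$, where $E>E'>\mu(\epsilon^*)$. Given $\epsilon$, draw independent encodings $c_0$ of $\boldsymbol 0$ and $c_1$ of the first unit vector. Let $Q_j$ be the law of $(\epsilon,c_0,c_1,y)$ when $c_j$ is sent. Let $D$ be the event that the first coordinate of $\hat{\boldsymbol g}$ is at least $1/b$.

Markov's inequality and (4) give $Q_1(D)\ge p-o(1)$ and $Q_0(D)\le b^2e^{-bE}$. Hence

$$p-o(1)\le Q_1\Big(\ln\frac{dQ_1}{dQ_0}>bE'\Big)+b^2e^{-b(E-E')}.$$

By (5), given $(\epsilon,c_0,c_1)$, the log-likelihood ratio has mean at most $b\mu(\epsilon)$ and variance at most $bV(\epsilon)$. Chebyshev's inequality and dominated convergence yield $p\le\Pr(\mu(\epsilon)\ge E')$. The right side is less than $p$, because $\mu$ is continuous and strictly decreasing and the distribution function is strictly increasing. This is a contradiction. ∎

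### D. Assumptions and convergence bound

For a large model, one $b$-bit field per update suffices. Send $\|\boldsymbol g\|$ through a scalar $(\omega,\sigma^2)$-link. At a fixed BER, send the direction in separate bits by any independent unbiased scheme with second moment at most $1+\omega_0$. Second moments multiply, so the product of the two estimates is a $\big((1+\omega)(1+\omega_0)-1,\ (1+\omega_0)\sigma^2\big)$-link. We do not claim that this split is optimal.

*Assumption 1:* $F\ge\underline F$, and $\nabla F$ is $L$-Lipschitz.

*Assumption 2:* Everywhere, $\|\nabla F_n\|\le1$ and $\frac1N\sum_n\|\nabla F_n-\nabla F\|^2\le\mathcal D^2$.

*Assumption 3:* The uplinks are $(\omega,\sigma^2)$-links whose randomness is independent across clients and rounds.

**Corollary 1:** Under Assumptions 1–3, if $0<\eta L(1+\omega/N)\le1$, then

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar{\boldsymbol w}^{t-1})\|^2\le\frac{2(F(\bar{\boldsymbol w}^0)-\underline F)}{\eta T}+\frac{\eta L}{N}\big(\omega\mathcal D^2+\sigma^2\big). \tag{9}$$

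*Proof:* Given the past, the average in (2) has mean $\nabla F$ and second moment at most $(1+\omega/N)\|\nabla F\|^2+(\omega\mathcal D^2+\sigma^2)/N$. By smoothness, the expected change of $F$ in one round is at most $-\frac\eta2\|\nabla F\|^2+\frac{\eta^2L}{2N}(\omega\mathcal D^2+\sigma^2)$. Sum over $t$. ∎

The argument for (9) is standard, and Theorems 1 and 2 supply the best $\sigma^2$ to use in it. The converse also has a direct meaning for training. For one client and $F(\boldsymbol w)=\frac12\|\boldsymbol w-\boldsymbol w^*\|^2$, the one-step guarantee

$$\mathbb EF(\boldsymbol w-\hat{\boldsymbol g})\le(1-p)F(\boldsymbol w)+\sigma^2/2\quad\text{for all }\|\boldsymbol w-\boldsymbol w^*\|\le1$$

is exactly (4), with the learning rate absorbed into the decoder. Thus (7) gives the least additive term in such a guarantee.

## IV. Numerical Evaluation

A link with $\omega=0$ guarantees a uniform mean squared error, so its exponent is at most $E_{\rm ex}$ in (1). With $\rho=1-2\epsilon$,

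$$\mu=\sum_{k\ge1}\frac{2\rho^{2k}}{2k-1},\qquad E_{\rm ex}=\sum_{k\ge1}\frac{\rho^{2k}}{4k}.$$

Hence $4<\mu/E_{\rm ex}<8$, and any fixed positive relative variance more than quadruples the attainable exponent. The table evaluates these asymptotic constants. Its last two rows are the thresholds used in [1].

| $\epsilon$ | $\mu$ | $\sqrt V$ | $E_{\rm ex}$ | $\mu/E_{\rm ex}$ |
|---|---|---|---|---|
| 0.01 | 4.503 | 0.914 | 0.807 | 5.58 |
| 0.10 | 1.758 | 1.318 | 0.255 | 6.88 |
| 0.35 | 0.186 | 0.591 | 0.0236 | 7.88 |
| 0.45 | 0.0201 | 0.200 | 0.00251 | 7.99 |

*Illustrative example:* Let $\omega=1$, so that $z=0$ and $\epsilon^*$ is the median BER. For $0<\ell\le\kappa$, the reflection principle gives $\Psi(\kappa,\ell)=\Phi(\ell)+\Phi(\ell')-1$, where $\ell'=2\kappa-\ell$. Therefore

$$\Lambda(1)=\min\Big\{\frac{3\ell+\ell'}4:\ \Phi(\ell)+\Phi(\ell')\ge\frac32\Big\}.$$

Since $\Phi$ is strictly concave on $(0,\infty)$, the minimizer is unique, and it satisfies $\ell'^2=\ell^2+2\ln3$. This gives $\ell\approx0.171$, $\kappa\approx0.831$ and $\Lambda(1)\approx0.501$.

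Applying Strassen's expansion [7] to the smallest and largest gradients alone would give $z=0$ in place of $0.501$. That test favors complementary words. Appendix C shows that in second-order optimal links these two words instead agree in about $0.33\sqrt{bV}/\mu$ positions.

## V. Conclusion

We determined, to second order, the smallest variance floor of a stateless low-dimensional gradient link with independent bit flips and no shared randomness. It is attained by a short coded header followed by an almost unary description of the logarithm of the magnitude. Under fading, BER thresholding is exponent-optimal, and the permitted relative variance determines the threshold. Finite word lengths, and the exact exponent when the dimension is proportional to $b$, are not settled here.

## Appendix A: Proof of Lemma 2

The decode-then-verify structure follows the ideas of erasure decoding [12] and of the two-phase scheme in [13]. Randomizing over a convex hull to remove bias is as in [14].

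By the random coding theorem [15, Sec. 5.6], there is $\beta>0$ such that, for all large $h$, some code of length $h$ has at least $e^{\beta h}$ words and maximal error probability at most $e^{-\beta h}$. Take $h=\lceil2\tau/\beta\rceil$. Fix $\zeta\in(0,1/4)$ so small that

$$\frac{(1+\zeta)e^\zeta}{p'(1-2\zeta)^2}\le1+\omega. \tag{10}$$

Let $J=\lceil A/\zeta\rceil$, $a_j=jA/J$ and $x_j=e^{(a_j-A)/2}$ for $0\le j\le J$. Let $\mathcal V$ be a $\zeta$-net of the unit sphere with at most $(3/\zeta)^Z$ points. There are $e^{o(\tau)}$ pairs $(j,\boldsymbol v)$ with $\boldsymbol v\in\mathcal V$. An $h$-bit header can thus carry such a pair with error probability at most $e^{-2\tau}$.

*Words and decoder.* The word for $(j,\boldsymbol v)$ is its header followed by $c(a_j)$. The server decodes the header to some $(k,\boldsymbol v')$. If the remaining received bits lie in $\mathcal T(a_k)$, it outputs

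$$f=\frac{x_k\boldsymbol v'}{P_{c(a_k)}(\mathcal T(a_k))}.$$

Otherwise it outputs $\boldsymbol 0$.

*Moments.* Suppose $(j,\boldsymbol v)$ is sent. For every $k$,

$$x_k^2\,P_{c(a_j)}(\mathcal T(a_k))\le e^\tau x_j^2.$$

This is trivial for $k\le j$ and follows from (8) for $k>j$. The two parts of the word see independent noise. Header errors therefore contribute at most $e^{-\tau}x_j^2/p'^2$ to $\mathbb E\|f\|^2$ and, by Cauchy–Schwarz, $o(x_j)$ to $\mathbb Ef$.

Given a correct header, $f$ has mean $x_j\boldsymbol v$ and second moment at most $x_j^2/p'$. Thus eventually, uniformly in $(j,\boldsymbol v)$, the mean $\boldsymbol m_{j\boldsymbol v}=\mathbb Ef$ and the second moment satisfy

$$\|\boldsymbol m_{j\boldsymbol v}-x_j\boldsymbol v\|\le\zeta x_j,\qquad\mathbb E\|f\|^2\le(1+\zeta)x_j^2/p'.$$

*Encoder.* For every unit vector $\boldsymbol e$, we have $\max_{\boldsymbol v}\langle\boldsymbol m_{j\boldsymbol v},\boldsymbol e\rangle\ge(1-2\zeta)x_j$. So the convex hull of $\{\boldsymbol m_{j\boldsymbol v}\}_{\boldsymbol v}$ contains the centered ball of that radius.

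Given $\boldsymbol g$, choose the least $j$ with $x_j\ge\|\boldsymbol g\|$, and draw $\boldsymbol v$ so that $\mathbb E\boldsymbol m_{j\boldsymbol v}=(1-2\zeta)\boldsymbol g$. Then $\hat{\boldsymbol g}=f/(1-2\zeta)$ is exactly unbiased. Since $x_j^2\le e^\zeta\|\boldsymbol g\|^2+e^{-A}$, (10) gives $\mathbb E\|\hat{\boldsymbol g}\|^2\le(1+\omega)(\|\boldsymbol g\|^2+e^{-A})$. This proves (3). ∎

## Appendix B: Proof of Lemma 3

Let $(\kappa,\ell)$ be a minimizer in (6). Put $r=\sqrt{mV}$, $A=\mu m-r(\kappa+\ell)/2$, and $X(S)=r^{-1}\sum_{i\in S}(\mu-\xi_i)$. By Lemma 1,

$$p''=\min\{\Phi(z+\delta/4),\ \Psi(\kappa+\delta/4,\ell+\delta/4)\}>p.$$

By continuity of Brownian paths, we can fix $M\ge3$ with

$$e_M=\Pr\Big(\sup_{t,t'\in[0,1],\ |t-t'|\le2/M}|W_t-W_{t'}|\ge\delta/8\Big)<p''-p.$$

Split $[0,A]$ into consecutive intervals $I_1,\dots,I_M$ of equal length, and set $t_k=k/M$.

*1) The words.* Reserve disjoint sets of positions $S_0,E_2,\dots,E_{M-1}$ with

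$$|S_0|=\Big\lfloor\frac{(\kappa-\ell)r}{2\mu}\Big\rfloor,\qquad|E_k|=\Big\lfloor\frac{(|z|+M\delta)r}{\mu}\Big\rfloor.$$

Number the other positions $1,\dots,m_0$, where $m_0=m-O(\sqrt m)$. Define tags $U_k$ and offsets $\nu_k$ by

$$(U_k,\nu_k)=\begin{cases}(\emptyset,\ 0),&k=1,\\ (S_0\cup E_k,\ z\sqrt{t_k}),&1<k<M,\\ (E_2\cup\dots\cup E_{M-1},\ \ell),&k=M.\end{cases}$$

For $a\in I_k$, let

$$c(a)=U_k\cup\{1,\dots,w(a)\},\qquad w(a)=\Big\lfloor\frac{a+r\nu_k}{\mu}\Big\rfloor-|U_k|.$$

Uniformly in $a$, we have $w(a)=a/\mu+O(\sqrt m)$. Also, $w$ is nondecreasing on each $I_k$, $w(0)=0$, and

$$w(A)\le m-\frac{(\kappa-\ell)r}{2\mu}-|U_M|\le m_0.$$

Hence $0\le w(a)\le m_0$ for all $a$ when $m$ is large.

*2) Distances.* Let $a'\le a$ with $a'\in I_i$ and $a\in I_k$. Write $\Delta=c(a)\triangle c(a')$ and

$$s(a',a)=\frac{\mu|\Delta|-(a-a')}{r}.$$

By (5), the inequality in (8) with $\tau=\delta r$ is equivalent to

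$$X(\Delta)\le s(a',a)+\delta. \tag{11}$$

We have $|\Delta|=|c(a)|-|c(a')|+2|c(a')\setminus c(a)|$ and $\mu|c(a)|=a+r\nu_k+O(1)$. It follows that $s(a',a)\ge\nu_k-\nu_i+2\mu|U_i\setminus U_k|/r-o(1)$. Therefore $s(a',a)\ge s_{ik}-o(1)$ uniformly, where

$$s_{ik}=\begin{cases}0,&i=k,\\ \nu_k,&1=i<k,\\ M\delta,&1<i<k<M,\\ \kappa-z\sqrt{t_i},&1<i<k=M.\end{cases}$$

The last two cases use $U_i\setminus U_k=E_i$ and $U_i\setminus U_M=S_0$, respectively.

*3) Noise.* Let $Y$ be the piecewise linear process on $[0,1]$ with $Y(j/m_0)=X(\{1,\dots,j\})$. By Donsker's theorem, $Y$ converges in law to Brownian motion. Let $\Omega$ be the event that

- $|Y(t)-Y(t')|\le\delta/8$ whenever $|t-t'|\le2/M$, and
- $|X(U_i\triangle U_k)|\le\delta/8$ for all $i,k$.

The finitely many tag sums have variance $O(m^{-1/2})$, so $\limsup\Pr(\Omega^c)\le e_M$. We claim that on $\Omega$, for large $m$,

$$X(\Delta)\le Y(t_k)-Y(t_i)+3\delta/8. \tag{12}$$

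If $w(a)\ge w(a')$, then $X(\Delta)=X(U_i\triangle U_k)+Y(w(a)/m_0)-Y(w(a')/m_0)$. The two arguments of $Y$ are within $2/M$ of $t_k$ and $t_i$, which gives (12). If $w(a)<w(a')$, then $k=i+1$ and $w(a')-w(a)=O(\sqrt m)$. In that case $X(\Delta)\le\delta/4$ and $Y(t_k)-Y(t_i)\ge-\delta/8$, which again gives (12).

*4) Acceptance.* By (11) and (12), for large $m$ and $a\in I_k$, the received word lies in $\mathcal T(a)$ whenever $\Omega$ occurs and

$$Y(t_k)-Y(t_i)\le s_{ik}+\delta/2\quad\text{for all }1\le i<k. \tag{13}$$

For $k=1$, there is nothing to check.

For $1<k<M$, the conditions with $i>1$ hold on $\Omega$, since there $Y(t_k)-Y(t_i)\le M\delta/8$. As $|Y(t_1)|\le\delta/8$, the condition with $i=1$ follows from $Y(t_k)\le z\sqrt{t_k}+\delta/4$. This event has limiting probability at least $\Phi(z+\delta/4)$.

For $k=M$, (13) follows on $\Omega$ from

$$Y(1)\le\ell+\delta/4,\qquad Y(1)-Y(t_i)+z\sqrt{t_i}\le\kappa+\delta/4\quad(1<i<M).$$

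The process $u\mapsto Y(1)-Y(1-u)$ also converges to Brownian motion. So this event has limiting probability at least $\Psi(\kappa+\delta/4,\ell+\delta/4)$.

These sufficient events depend on $a$ only through $k$. Hence any $p'\in(p,\ p''-e_M)$ works for all $a$ once $m$ is large. ∎

## Appendix C: Proof of Lemma 4

Restricting to the first coordinate axis and projecting the output, we may assume $Z=1$. Put $r=\sqrt{bV}$ and $X(S)=r^{-1}\sum_{i\in S}(\mu-\xi_i)$. Choose $A=\mu b-\lambda r+o(r)$ such that $\sigma^2\le e^{-A}/b^2$. For $t\in[0,1]$, let $x_t=e^{-(1-t)A/2}$.

*1) A link yields simultaneous tests.* Averaging (4) over the encoder shows that some word $c_t$ satisfies

$$\mathbb E_{c_t}(f/x_t-1)^2\le1-p+b^{-2}.$$

For large $b$, this implies $\mathbb E_{c_t}f^2\le4x_t^2$. Let $D_t=\{y:f(y)\ge x_t/b\}$. For $u<t$, Markov's inequality gives

$$P_{c_t}(D_t)\ge p-o(1),\qquad P_{c_u}(D_t)\le4b^2e^{-(t-u)A}.$$

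Thus the part of $D_t$ on which $\ln(P_{c_t}/P_{c_u})<(t-u)A-3\ln b$ has $P_{c_t}$-probability at most $4/b$. Define

$$s_{ut}=\frac{\mu|c_u\triangle c_t|-(t-u)A}{r}.$$

By (5), for each $t$ and each fixed finite set $\mathcal G\subset[0,t)$,

$$\Pr\Big(X(c_u\triangle c_t)\le s_{ut}+\frac{3\ln b}{r}\ \text{ for all }u\in\mathcal G\Big)\ge p-o(1). \tag{14}$$

Each $X(S)$ is centered with variance $|S|/b\le1$. So (14) and Chebyshev's inequality show that every $s_{ut}$ is bounded below.

*2) Three words.* Each position contributes $0$ or $2$ to the sum of the pairwise distances of three binary words, as in Plotkin's bound. Hence, for $0<t<1$,

$$s_{0t}+s_{t1}+s_{01}\le\frac{2\mu b-2A}{r}=2\lambda+o(1). \tag{15}$$

All three terms are therefore bounded. In particular,

$$|c_0\triangle c_t|=tb+O(\sqrt b),\qquad|c_t\triangle c_1|=(1-t)b+O(\sqrt b) \tag{16}$$

for each $t\in[0,1]$. Pass to a subsequence along which $s_{01}\to\ell$.

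Fix $M$ and let $\mathcal G=\{0,1/M,\dots,1-1/M\}$. Pass to a further subsequence along which $s_{0t}$ and $s_{t1}$ converge for all $t\in\mathcal G\setminus\{0\}$, and the overlaps $|(c_u\triangle c_1)\cap(c_t\triangle c_1)|/b$ converge for all $u,t\in\mathcal G$.

For $t\in\mathcal G\setminus\{0\}$, (16) and the central limit theorem show that $X(c_0\triangle c_t)$ tends in law to $\mathcal N(0,t)$. Then (14) with $u=0$ forces $\lim s_{0t}\ge z\sqrt t$. By (15),

$$\lim s_{t1}\le2\lambda-\ell-z\sqrt t. \tag{17}$$

*3) Comparison with Brownian motion.* By the multivariate central limit theorem, $(X(c_t\triangle c_1))_{t\in\mathcal G}$ tends in law to a centered Gaussian vector. Its variances are $1-t>0$, so orthant boundaries have probability zero. Its covariances are the limiting overlaps, which are at most $\min(1-u,1-t)=\operatorname{Cov}(W_{1-u},W_{1-t})$.

Slepian's inequality [16] states that if two centered Gaussian vectors have equal variances and the second has entrywise larger covariances, then the second gives at least as much probability to every lower orthant. Combining it with (14) at $t=1$ and with (17), we obtain

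$$\Pr\big(W_1\le\ell,\ W_{1-t}+z\sqrt t\le2\lambda-\ell\ \text{ for all }t\in\mathcal G\setminus\{0\}\big)\ge p.$$

The number $\ell$ does not depend on $M$. Let $M\to\infty$ through powers of two. The events decrease, and continuity of paths gives $\Psi(2\lambda-\ell,\ell)\ge p$. By (6), $\lambda\ge\Lambda(\omega)$. ∎

The proof also describes good links. By (16), the Hamming distance from $c_0$ must grow linearly in the logarithm of the magnitude, as it does in a unary exponent field. When $\lambda=\Lambda(\omega)$, every limit point $\ell$ of $s_{01}$ makes $(2\Lambda(\omega)-\ell,\ell)$ a minimizer of (6). Along the corresponding subsequence, $c_0$ and $c_1$ agree in $(\Lambda(\omega)-\ell+o(1))\,r/\mu$ positions. For $\omega=1$ this is the count given in Section IV.
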